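# How Few Rejections Make Robust Recourse Impossible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokkema, de Heide and van Erven showed that, for some classifiers, no continuous attribution method can point every user towards acceptance within a given budget. We ask how small the rejection rate of such a classifier can be, and we determine the answer exactly. On a convex body with at least two features, it is the population mass of the points that every user can afford to reach. It is therefore zero whenever the budget is below the radius of the domain. We then restrict the size of the model. With two features and a rejected region made of $n$ convex pieces, the least rejected volume has order $1/\log n$. On $\mathbb R^d$ we bound it from both sides by volumes of Kakeya sets, and prove that it decays more slowly than every power of $n$ if and only if the Kakeya conjecture for Minkowski dimension holds in $\mathbb R^d$. Finally, we characterize when robust recourse survives the additional rejection of finitely many arbitrarily thin layers. Except at one value of the decision threshold, this happens exactly when all users can be sent towards a single point.

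## 1 Introduction

A user who is rejected by a classifier needs to know what to change. An attribution method answers with a vector. The method is *recourse sensitive* if moving along that vector leads to acceptance within the user's budget $\delta$, whenever acceptance is within reach at all. It is *robust* if the vector depends continuously on the user. Fokkema et al. (2022) proved that there are models for which no method has both properties. We call such models *counterexamples*.

**Lenient Models.** In unconstrained classification, the counterexamples of Fokkema et al. reject an interval, slab or disc that is wider than the budget. Many classifiers, such as fraud filters, reject only a small fraction of their users. If the rejected region has very small volume, then most directions work for each individual user, and one might expect a continuous choice to exist. We ask whether this is true: how many users must a model reject in order to be a counterexample?

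**Main Contributions.** Our main result is Theorem 5 in Section 3:

> *On a convex body with at least two features, the infimum of the rejection rates of all counterexamples equals the population mass of the points that lie within the budget of every user.*

This holds for every population that puts no mass on the boundary, and for every budget below the diameter of the domain. With one feature the formula is false.

The counterexamples become more complicated as their rejection rate falls, and Section 5 quantifies this. With two features we find the rate up to constant factors. On $\mathbb R^d$ we show that the question is equivalent to the Kakeya problem. In Section 6 we give a max–min formula that tells whether robust recourse is stable under thin changes to the model.

The link between these results is that a rejected layer along a hyperplane costs almost no volume, but forces a robust method to point to the same side along the whole layer. Finitely many such layers remove nearly all freedom to give different advice to different users.

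### 1.1 Related Work

**Limits of Recourse.** Fokkema et al. (2022) characterize counterexamples when one feature may change. They show that convex accepted regions admit robust recourse, and they ask for characterizations with several features. Bilodeau et al. (2024) prove impossibility results for complete and linear attribution methods. Leofante and Potyka (2024) recover a form of robustness by reporting several counterfactuals. Closest to our question, Kothari et al. (2024) use a counting argument to show that a low false negative rate guarantees that a user *has* recourse. We know of no earlier work on the rejection rate needed to prevent a *continuous choice* of recourse.

**Shared Advice.** Two simple kinds of method turn out to be extremal. One gives all users the same direction, as in the global explanations of Ley et al. (2023). The other sends all users towards one prototype, in the spirit of Van Looveren and Klaise (2021).

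**Kakeya and Nikodym Sets.** A unit segment can be turned around in an arbitrarily small area (Besicovitch, 1928), even inside a fixed disc (Cunningham, 1971). Järvenpää et al. (2011) construct continuous families of segments in all directions with small volume in any dimension. These results already suggest that small counterexamples exist when the domain is large compared to the budget. They do not give the threshold on the budget, the exact rejection rate, or a comparison with arbitrary Kakeya sets.

Our covering lemma is of the type introduced by Nikodym (1927). It uses the tree of Perron (1928), in a form close to that of Keich (1999). The volume bound with exponent $d-1$ for Kakeya sets is due to Fernández-Delgado and de la Salle (2026); see also Altaf (2026), who considers truncated Nikodym sets as well. We claim no novelty for this ingredient.

**Rigidity of Vector Fields.** Constant signs along *all* hyperplanes are known to force unit vector fields into radial or constant form, under suitable conditions (Jabin et al., 2002; Bochard and Ignat, 2017). Our Proposition 12 is a finite counterpart that needs only polynomially many hyperplanes.

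## 2 Needles and Traps

In this section we give one geometric condition that is necessary for being a counterexample and one that is sufficient. The proofs are in Appendix A.

**Setting.** The domain $\mathcal X$ is either $\mathbb R^d$ or a convex body, meaning a compact convex set with non-empty interior. A model is a continuous function $f\colon\mathcal X\to\mathbb R$. It rejects the users in $\Omega_f=\{f<0\}$ and accepts the others. For a budget $\delta>0$, the options of user $x$ are
$$T(x)=\{y\in\mathcal X \mid \|y-x\|\le\delta,\ f(y)\ge0\}.$$
The user *has recourse* if $T(x)\neq\varnothing$. This is the unconstrained classification setting of Fokkema et al. (2022).

We write $|E|$ for volume, $B(x,r)$ for a closed ball, and $N_r(E)$ for the open $r$-neighborhood of $E$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1.** A method $\varphi\colon\mathcal X\to\mathbb R^d$ is *recourse sensitive* for $f$ if every $x$ that has recourse satisfies $\varphi(x)=\alpha(y-x)$ for some $\alpha>0$ and $y\in T(x)$. The model $f$ is a *counterexample* if no continuous method is recourse sensitive for it.

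**Needles.** A *needle* with direction $u\in S^{d-1}$ is a closed segment $[x,x+\delta u]$. It *aims at* $p$ if $p=x+tu$ for some $t>\delta$.

**Lemma 2.**

(a) *If $\mathcal X=\mathbb R^d$ and $\Omega_f$ contains no needle with direction $u$, then $\varphi(x)=u$ is recourse sensitive.*

(b) *If $p$ is accepted and no needle in $\Omega_f$ aims at $p$, then $\varphi(x)=p-x$ is recourse sensitive.*

So a counterexample on $\mathbb R^d$ rejects a needle in every direction, which is the Kakeya property. On any domain it rejects a needle aiming at each accepted point, which is a Nikodym property. These conditions concern only two very special families of methods. The next definition concerns all continuous methods.

**Definition 3 (Trap).** Let $K\subseteq\mathcal X$ be compact. A continuous map $V\colon K\to S^{d-1}$ *escapes* $K$ if, for every $x\in K$, the segment $[x,x+\delta V(x)]$ contains a point of $\mathcal X\setminus K$. If no such map exists, then $K$ is a *trap* in $\mathcal X$.

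**Lemma 4.** *If $f$ rejects every point of a trap and every user has recourse, then $f$ is a counterexample.*

For example, a ball $B(0,\delta/2)\subseteq\mathcal X$ is a trap. By Brouwer's theorem some $x$ satisfies $x=-\delta V(x)/2$, and its segment is a diameter of the ball. We will construct much smaller traps.

## 3 The Least Rejection Rate

We first state the main result and give examples, and then explain the idea of the proof. The full proof is in Appendix B.

### 3.1 Main Result

For a convex body $\mathcal X$, define
$$R(p)=\max_{x\in\mathcal X}\|p-x\|,\qquad Z=\{p\in\mathcal X\mid R(p)\le\delta\}.$$
Thus $Z$ consists of the points that every user can reach. It is empty when $\delta$ is smaller than the *radius* $\min_{p\in\mathcal X}R(p)$ of the domain. If $\delta\ge\operatorname{diam}\mathcal X$, there are no counterexamples: either Lemma 2(b) applies or nobody has recourse.

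**Theorem 5.** *Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $0<\delta<\operatorname{diam}\mathcal X$. For every Borel probability measure $\mu$ on $\mathcal X$ with $\mu(\partial\mathcal X)=0$,*
$$\inf\{\mu(\Omega_f)\mid f\text{ is a counterexample}\}=\mu(Z).$$
*The infimum does not change if we require that every user has recourse and that $f$ belongs to a given uniformly dense class of continuous functions.*

The population $\mu$ may have a density, lie on a lower-dimensional manifold, or be a finite sample. The dense class may consist of polynomials or neural networks.

**Corollary 6 (Unit Cube).** *Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\delta\le\sqrt d/2$. For every $\eta>0$ there is a ReLU network with one hidden layer that is a counterexample, rejects a volume less than $\eta$, and leaves every user within distance $\eta$ of an accepted point.*

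Here $Z$ has at most one point. The claim about distances follows by making the rejected volume smaller than $\min_{x\in\mathcal X}|\mathcal X\cap B(x,\eta)|$.

### 3.2 Analytical Examples

**Example 1 (Ball).** Let $\mu$ be uniform on $\mathcal X=B(0,1)$, with $d\ge2$ and $\delta<2$. Then $R(p)=1+\|p\|$, so the least rejection rate is $\max(\delta-1,0)^d$.

**Example 2 (One Feature).** In the same example with $d=1$, the least rejection rate is $\delta/2$. A counterexample must reject a needle, by Lemma 2(b). Conversely, the interval $[-\delta/2,\delta/2]$ is a trap, so rejecting a small neighborhood of it gives a counterexample. The assumption $d\ge2$ is therefore necessary.

### 3.3 Proof Idea for Theorem 5

If a point $p\in Z$ is accepted, then $\varphi(x)=p-x$ is recourse sensitive. This gives the lower bound.

For the upper bound, call the intersection of $\mathcal X$ with a hyperplane a *sheet*. Call the union of $\partial\mathcal X$ and finitely many sheets a *web*. Webs have volume zero.

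If a web is rejected, a robust and recourse sensitive method must point inwards on $\partial\mathcal X$ and to one fixed side on each sheet. By repeatedly keeping the side to which it points, we find a cell into which it points from all sides. Two such regions cannot be disjoint if the web contains a sheet that separates them and touches both. This forces the method to point towards one and the same cell from all the original sheets, just as a prototype method would. It remains to defeat the prototype methods with $p\notin Z$, which a Perron tree does with little volume.

## 4 Discussion

**Does Leniency Protect Robust Recourse?** It does so only for the obvious reason. A rejection rate below $\mu(Z)$ guarantees that some accepted point is within everybody's reach. Theorem 5 shows that no larger cap on the rejection rate guarantees robust recourse.

**What Does the Theorem Not Say?** As in the original impossibility result, a method counts as failing once it fails one user. The theorem concerns the number of rejected users, and does not bound the number of badly advised users.

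**Are the Counterexamples Large Models?** They have to be. The next section shows that, with two features, a counterexample of rejected volume $\eta$ needs $\exp(c/\eta)$ convex pieces. For models of moderate size, a small rejected volume does guarantee robust recourse.

## 5 Models of Bounded Size

Let $m_{\mathcal X}(n)$ be the infimum of $|\Omega_f|$ over all counterexamples for which $\Omega_f$ is a union of at most $n$ convex sets. The proofs for this section are in Appendix C.

We will refer to the Kakeya conjecture in the following form.

> $(\mathrm K_d)$ Every compact subset of $\mathbb R^d$ that contains a unit segment in every direction has lower Minkowski dimension $d$.

This follows from the corresponding statement for Hausdorff dimension. It is a theorem for $d=2$ (Davies, 1971) and $d=3$ (Wang and Zahl, 2025), and a proof for $d=4$ has been announced (OpenAI, 2026).

**Theorem 7.** *Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be a full-dimensional convex polytope, and let $\delta$ be smaller than its radius. For all sufficiently large $n$, with constants depending on $\mathcal X$ and $\delta$:*

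1. *$m_{\mathcal X}(n)\le C(\log n)^{-(d-1)}$;*
2. *if $d=2$, then $m_{\mathcal X}(n)\ge c/\log n$;*
3. *if $(\mathrm K_d)$ holds, in particular if $d=3$, then $m_{\mathcal X}(n)\ge c_\varepsilon n^{-\varepsilon}$ for every $\varepsilon>0$.*

*The same bounds hold for ReLU networks with at most $n$ units and any fixed number $L\ge2$ of hidden layers.*

On the full space we can show that a Kakeya hypothesis is unavoidable. Define
$$\kappa_d(\rho)=\inf\{|N_\rho(E)| \mid E\subseteq\mathbb R^d\text{ contains a unit segment in every direction}\}.$$

**Theorem 8.** *For every $d\ge2$ there are $A,c,C>0$ such that, for all $\delta>0$ and all sufficiently large $n$,*
$$c\,\kappa_d(n^{-A})\ \le\ \delta^{-d}\,m_{\mathbb R^d}(n)\ \le\ C\,\kappa_d(n^{-1/d}).$$

The proof of the upper bound turns an arbitrary thickened Kakeya set into a trap, while adding as little volume as we like. Up to a polynomial change in model size, it therefore costs no more to defeat all continuous methods than to defeat the constant ones.

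**Corollary 9.** *The quantity $m_{\mathbb R^2}(n)$ has order $\delta^2/\log n$. For every $d\ge2$ and fixed $\delta$,*
$$m_{\mathbb R^d}(n)=n^{-o(1)}\quad\text{if and only if}\quad(\mathrm K_d)\text{ holds}.$$

## 6 Stable Robust Recourse: Exact Characterization

We now consider an individual model $f$ on a convex body. For a web $S$ and $r>0$, the model
$$f_{S,r}(x)=\min\{f(x),\ \operatorname{dist}(x,S)-r\}$$
rejects $\Omega_f$ together with a thin layer around $S$.

**Definition 10.** The model $f$ has *stable* robust recourse if, for every web $S$, the model $f_{S,r}$ admits a continuous recourse sensitive method for all sufficiently small $r>0$.

The best score that a single prototype can guarantee to all users is
$$\tau^*(f)=\max_{p\in\mathcal X}\ \min_{x\in\mathcal X}\ \max\{f(y)\mid y\in[x,p],\ \|y-x\|\le\delta\}.$$

**Theorem 11.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body with $d\ge2$. Suppose that for every $x\in\mathcal X$ there is $y\in\mathcal X$ with $\|y-x\|<\delta$ and $f(y)>0$.*

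1. *If $\tau^*(f)>0$, then $f$ has stable robust recourse, provided by methods of the form $\varphi(x)=p-x$.*
2. *If $\tau^*(f)<0$, then there is a web $S$ such that $f_{S,r}$ is a counterexample for all sufficiently small $r>0$.*

The proof is in Appendix D. Since $\tau^*(f-\tau)=\tau^*(f)-\tau$, the theorem decides stability at every decision threshold $\tau$ that satisfies its hypothesis, except for $\tau=\tau^*(f)$.

**Example 3 (Stripe).** Let $\mathcal X=[-1,1]^2$, $\delta=0.1$ and $f(x)=|x_2|-0.04$. The method $\varphi(x)=\max(-f(x),0)\,e_2$ is continuous and recourse sensitive.

Given $p$, choose $q=(\pm0.9,0)$ with $|p_1-q_1|\ge0.9$. The needle with midpoint $q$ that aims at $p$ has $|u_2|<0.75$, so it lies in $\Omega_f$. Hence $\tau^*(f)<0$. This model has robust recourse, but loses it when an arbitrarily thin layer around one fixed web is rejected.

## 7 Conclusion

We determined the least rejection rate at which robust recourse can be impossible, related its dependence on model size to the Kakeya problem, and characterized stable robust recourse. In each case the answer is governed by methods that give all users the same direction or the same destination.

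For $d\ge3$ we have not determined the exact order of $m_{\mathcal X}(n)$, and Theorem 11 leaves out the case $\tau^*(f)=0$. It would also be interesting to treat constraints on which features may change, and utility functions that ask for a given increase in score.

## Appendix A. Proofs of Section 2

*Proof of Lemma 2.* (a) Suppose that the half-open segment $(x,x+\delta u]$ lies in $\Omega_f$. As $\Omega_f$ is open, it contains the needle $[x+su,x+(\delta+s)u]$ for small $s>0$, contrary to assumption. So every such half-open segment contains an accepted point, as required.

(b) If $\|p-x\|\le\delta$, take $y=p$. Otherwise repeat the argument of (a) with $u=(p-x)/\|p-x\|$. For small $s$, the shifted needle lies in $\mathcal X$ and aims at $p$. ∎

*Proof of Lemma 4.* Let $K$ be the trap, and suppose $\varphi$ is continuous and recourse sensitive. For $x\in K$ we have $\varphi(x)=\alpha(y-x)$, with $\alpha>0$, $y\in\mathcal X\setminus K$ and $\|y-x\|\le\delta$. Hence $\varphi/\|\varphi\|$ is defined on $K$ and escapes it, a contradiction. ∎

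## Appendix B. Proof of Theorem 5

A *cone* with apex $x$ is a set defined by finitely many inequalities $\ell_j(z-x)\ge0$, where the $\ell_j$ are non-zero linear functionals. We first show that cones give rise to traps, and then construct suitable cones.

### B.1 From Cones to Traps

**Proposition 12.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body with $d\ge2$. Let $W_1,\dots,W_M$ be cones with apexes $x_i\in\operatorname{int}\mathcal X$, defined by $N$ inequalities in total. Let $F$ be the closure of $\mathcal X\setminus\bigcup_iW_i$. Then there is a web $S$ with at most $(N+1)^{d+1}$ sheets such that*
$$K=S\ \cup\ F\ \cup\ \bigcup_i\big(W_i\cap B(x_i,\delta)\cap\mathcal X\big)$$
*is a trap.*

*Proof.* **The web.** Let $\mathcal H$ be the set of hyperplanes that bound the $N$ inequalities. Each contains an apex, so each meets $\operatorname{int}\mathcal X$. A *cell* is the closure of a component of $\operatorname{int}\mathcal X\setminus\bigcup\mathcal H$. There are at most $\sum_{j\le d}\binom Nj\le(N+1)^d$ cells.

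For a cell $Q$ and $H\in\mathcal H$, let $\mathcal X_{H,Q}$ be the intersection of $\mathcal X$ with the closed side of $H$ that does not contain $Q$. This is a convex body. Consider the continuous function
$$g(\nu)=\min_{z\in\mathcal X_{H,Q}}\nu\cdot z-\max_{z\in Q}\nu\cdot z,\qquad \nu\in S^{d-1}.$$
If $\nu_0$ is the normal of $H$ that points away from $Q$, then $g(\nu_0)\ge0$ and $g(-\nu_0)<0$. The sphere is connected because $d\ge2$, so $g$ has a zero. This gives a hyperplane $G_{H,Q}$ that meets both $Q$ and $\mathcal X_{H,Q}$ and has them on opposite closed sides.

Let $S$ consist of $\partial\mathcal X$ and the sheets cut out by all $H$ and all $G_{H,Q}$. There are at most $N+N(N+1)^d\le(N+1)^{d+1}$ sheets. Suppose that $V$ escapes $K$.

**Step 1: $V$ points to one fixed side on each sheet.** If $V(x)$ were parallel to a sheet containing $x$, then $[x,x+\delta V(x)]\cap\mathcal X$ would lie in that sheet, and hence in $K$. So the normal component of $V$ does not vanish on the sheet. Sheets are convex, so its sign is constant.

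**Step 2: $V$ points into some cell from all sides.** Call a convex body $Q\subseteq\mathcal X$ a *sink* if $\partial Q\subseteq K$ and each $x\in\partial Q$ satisfies $x+sV(x)\in\operatorname{int}Q$ for all sufficiently small $s>0$.

The domain $\mathcal X$ is a sink. Indeed, the segment from any $x\in\partial\mathcal X$ contains a point $y\in\mathcal X\setminus K\subseteq\operatorname{int}\mathcal X$, and then $(x,y]\subseteq\operatorname{int}\mathcal X$ by convexity.

Suppose that $H\in\mathcal H$ meets the interior of a sink $Q$, and let $H^+$ be the closed side to which $V$ points. Then $Q\cap H^+$ is a sink: from any of its boundary points, a small step along $V$ lands in both $\operatorname{int}Q$ and $\operatorname{int}H^+$. Starting from $\mathcal X$ and going through $\mathcal H$, we obtain a cell $Q$ that is a sink.

**Step 3: on every $H\in\mathcal H$, the field $V$ points to the side containing $Q$.** Otherwise $\mathcal X_{H,Q}$ is also a sink, by the cutting argument of Step 2. Choose $q\in Q\cap G_{H,Q}$ and $q'\in\mathcal X_{H,Q}\cap G_{H,Q}$. These are boundary points of the respective sinks. So $V(q)$ and $V(q')$ point to opposite sides of $G_{H,Q}$, contradicting Step 1.

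**Step 4: contradiction.** Suppose first that $\operatorname{int}Q$ contains a point $p$ of some $W_i$. Every defining functional of $W_i$ satisfies $\ell_j(p-x_i)>0$. The apex $x_i$ lies on all the corresponding hyperplanes, so Step 3 gives $\ell_j(V(x_i))>0$ for all $j$. Hence $[x_i,x_i+\delta V(x_i)]\subseteq W_i\cap B(x_i,\delta)$, and $V$ does not escape.

Otherwise $Q\subseteq F\subseteq K$, so $V$ is defined on all of $Q$. Let $P_Q$ be the Euclidean projection onto $Q$. By Brouwer's theorem, some $x\in Q$ satisfies $x=P_Q(x+V(x))$. This means that $V(x)\cdot(z-x)\le0$ for all $z\in Q$. But $z=x+sV(x)$ lies in $Q$ for small $s>0$, whether $x$ is an interior or a boundary point. This gives $s\le0$, a contradiction. ∎

### B.2 Cones of Small Initial Volume

**Lemma 13 (Perron Tree).** *Write points of $\mathbb R^d$ as $(t,y)$ with $y\in\mathbb R^{d-1}$. For every integer $k\ge1$ there are $2^{k(d-1)}$ cones, each defined by $2(d-1)$ inequalities and with apex in $\{0\}\times[-1,0]^{d-1}$, whose union*

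1. *lies in $\{t\ge0\}$ and has volume at most $(4/k)^{d-1}$ in $\{t\le1\}$;*
2. *contains the sector $\Sigma=\{(t,y)\mid t\ge1,\ y\in[0,t-1]^{d-1}\}$.*

*Proof.* First let $d=2$. Put $t_j=1-j/k$ for $0\le j\le k$. For $\omega\in\{0,1\}^k$, take the cone
$$a_\omega(t)\le y\le a_\omega(t)+2^{-k}t,\qquad\text{where } a_\omega(t)=\sum_{j=1}^k\omega_j2^{-j}(t-t_j).$$
It lies in $\{t\ge0\}$, and its apex is $(0,a_\omega(0))$ with $a_\omega(0)\in[-1,0]$.

For $t\in[0,1]$, choose $m\in\{0,\dots,k\}$ with $|t-t_m|\le1/k$. Once $\omega_1,\dots,\omega_m$ are fixed, all possible values of $y$ lie in an interval of length at most
$$\sum_{j>m}2^{-j}\,\frac{j-m+1}{k}+2^{-k}\,\frac{k-m+1}{k}\ \le\ \frac{4\cdot2^{-m}}{k}.$$
There are $2^m$ such intervals, so the slice of the union at $t$ has length at most $4/k$.

For $t\ge1$, put $w_j=2^{-j}(t-t_j)\ge0$ and $L_j=2^{-k}t+\sum_{i=j+1}^k w_i$. Since the $t_i$ decrease,
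$$L_j\ \ge\ (t-t_j)\Big(2^{-k}+\sum_{i=j+1}^k2^{-i}\Big)=w_j.$$
Hence $[0,L_j]\cup(w_j+[0,L_j])=[0,L_{j-1}]$ for $j\ge1$. By downward induction the slice at $t$ equals $[0,L_0]$, and $L_0\ge w_0=t-1$.

For general $d$, choose one such pair of inequalities for each coordinate of $y$. The slices of the union are then Cartesian powers of the planar slices. ∎

**Lemma 14.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body with $d\ge2$, and let $Y\subseteq\mathcal X$ be compact with $R>\delta$ on $Y$. There is a constant $C$ such that, for every $k\ge1$, the set $Y$ is covered by at most $C2^{k(d-1)}$ cones $W_i$ with the following properties. Each is defined by $2(d-1)$ inequalities and has its apex $x_i$ in $\operatorname{int}\mathcal X$. There are polytopes $P_i\supseteq W_i\cap B(x_i,\delta)$, each defined by $2d-1$ inequalities, with*
$$\Big|\bigcup_iP_i\Big|\le Ck^{-(d-1)}.$$

*Proof.* For $p\in Y$, choose $x\in\operatorname{int}\mathcal X$ with $t_p:=\|p-x\|/\delta>1$. Let $u$ be the direction from $x$ to $p$, let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $u^\perp$, and put $b=(t_p-1)/(2t_p)$. Define the invertible affine map
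$$\Phi_p(t,y)=x+\delta tu+s\sum_l(y_l-bt)e_l,$$
where $s>0$ is so small that $\Phi_p(\{0\}\times[-1,0]^{d-1})\subset\operatorname{int}\mathcal X$.

The point $p=\Phi_p(t_p,bt_p,\dots,bt_p)$ lies in the interior of $\Phi_p(\Sigma)$. So finitely many of the sets $\Phi_p(\Sigma)$ cover $Y$, and they can be chosen independently of $k$. Let the $W_i$ be the images of the cones of Lemma 13 under these finitely many maps, and let the $P_i$ be the images of their parts with $t\le1$. A point within distance $\delta$ of an apex has $t\le1$, so $P_i\supseteq W_i\cap B(x_i,\delta)$. The volume bound follows from Lemma 13. ∎

### B.3 Completing the Proof

*Proof of Theorem 5.* No needle in $\mathcal X$ aims at a point of $Z$. By Lemma 2(b), every counterexample therefore rejects all of $Z$. This proves the lower bound.

For the upper bound, let $\lambda$ be the sum of $\mu$ and volume on $\mathcal X$, and fix $\eta>0$. The compact sets
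$$F_s=\{p\in\mathcal X\mid R(p)\le\delta+s\ \text{ or }\ \operatorname{dist}(p,\partial\mathcal X)\le s\}$$
decrease to $Z\cup\partial\mathcal X$ as $s\downarrow0$. Fix $s>0$ with $\lambda(F_s\setminus Z)<\eta$.

**A trap in a smaller domain.** Choose $0<r<s/3$ so small that
$$\mathcal X'=\{p\in\mathcal X\mid\operatorname{dist}(p,\partial\mathcal X)\ge r\}$$
is a convex body and every point of $\mathcal X$ is within $s/3$ of $\mathcal X'$. Let $R'(p)=\max_{x\in\mathcal X'}\|p-x\|$. Apply Lemma 14 in $\mathcal X'$ to $Y=\{p\in\mathcal X'\mid R'(p)\ge\delta+s/3\}$, and then apply Proposition 12. We obtain a trap $K'$ in $\mathcal X'$ with
$$K'\subseteq\{p\in\mathcal X'\mid R'(p)\le\delta+s/3\}\cup E,$$
where $E\subseteq\mathcal X'$ is compact and $|E|\le Ck^{-(d-1)}$.

**Translating the trap.** For $\|z\|\le r$ we have $\mathcal X'+z\subseteq\mathcal X$. The set
$$K_z=(K'+z)\cup\big(\mathcal X\setminus\operatorname{int}(\mathcal X'+z)\big)$$
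is a trap in $\mathcal X$, because a map that escapes it would restrict to a map that escapes $K'+z$ in $\mathcal X'+z$.

Points of $\mathcal X$ at distance more than $s$ from $\partial\mathcal X$ lie in $\operatorname{int}(\mathcal X'+z)$. Moreover, $R(p+z)\le R'(p)+s/3+r$. Together these give $K_z\subseteq F_s\cup(E+z)$. By Fubini's theorem,
$$\int_{\|z\|\le r}\lambda(E+z)\,dz\le\lambda(\mathcal X)\,|E|.$$
So for large $k$ some $z$ satisfies $\lambda(K_z\setminus Z)<2\eta$. Choose a relatively open set $O\supseteq K_z$ with $\lambda(O\setminus Z)<3\eta$.

**The model.** Take a continuous function that equals $-1$ on $K_z$ and $1$ outside $O$. Let $f$ be a member of the dense class within uniform distance $1/2$ of it. Then $K_z\subseteq\Omega_f\subseteq O$, so $\mu(\Omega_f)\le\mu(Z)+3\eta$.

It remains to check that every user has recourse. The continuous function
$$\beta(x)=\big|(\mathcal X\cap B(x,\delta))\setminus Z\big|$$
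is positive on $\mathcal X$. For $x\notin Z$ this holds because $Z$ is closed. For $x\in Z$ we have $\beta(x)=|\mathcal X\setminus Z|$, which is positive because $\delta<\operatorname{diam}\mathcal X$. If $3\eta<\min\beta$, then no set $\mathcal X\cap B(x,\delta)$ is contained in $O$. So every user has recourse, and $f$ is a counterexample by Lemma 4. ∎

## Appendix C. Proofs of Section 5

We use two elementary facts. By a covering argument, $|N_{2\rho}(E)|\le C_d|N_\rho(E)|$ for every set $E$. By Steiner's formula, if $E$ is a union of $n$ convex sets of diameter at most $D$, where $D\ge1\ge\rho$, then
$$|N_\rho(E)|\le|E|+C_d\,nD^{d-1}\rho.\tag{1}$$

We also use two known estimates, for $0<\rho\le1/2$. First, if $E\subseteq\mathbb R^2$ contains unit segments in a set of directions of measure $\theta$, then the maximal inequality of Córdoba (1977) gives
$$|N_\rho(E)|\ge c\,\theta/\log(1/\rho).\tag{2}$$
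Second, by Keich (1999) for $d=2$ and Fernández-Delgado and de la Salle (2026) in general,
$$\kappa_d(\rho)\le C_d\,(\log(1/\rho))^{-(d-1)}.\tag{3}$$

The following reformulation is standard. We include a proof because we need a bound that is uniform over all Kakeya sets.

**Lemma 15.** *$(\mathrm K_d)$ holds if and only if $\kappa_d(\rho)=\rho^{o(1)}$ as $\rho\downarrow0$.*

*Proof.* *If:* This is immediate from the definition of Minkowski dimension.

*Only if:* Suppose that $\kappa_d(\rho)<\rho^\eta$ for some $\eta>0$ and arbitrarily small $\rho$. Call a compact set $\Gamma\subset\mathbb R^{d-1}\times[0,1]^{d-1}$ *full* if it projects onto the second factor, and put
$$E(\Gamma)=\{(t,a+tw)\mid(a,w)\in\Gamma,\ 0\le t\le1\}.$$

For each such $\rho$, take a set that witnesses $\kappa_d(\rho)<\rho^\eta$ and dilate it by $2\sqrt d$. The result is covered by $C\rho^{\eta-d}$ closed balls of radius $\rho$. For each $w\in[0,1]^{d-1}$ it contains a segment of direction $(1,w)$ whose $t$-coordinate runs between two consecutive integers. Translate this segment by an integer vector so that it starts in $\{0\}\times[0,1]^{d-1}$. It then lies in $[0,2]^d$, which meets only boundedly many integer translates of each ball. Taking the closure of the set of parameters gives a full set $\Gamma_\rho\subseteq[0,1]^{2d-2}$ such that $E(\Gamma_\rho)$ is covered by $C\rho^{\eta-d}$ balls of radius $\rho$.

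Now let $\Lambda$ be full and let $1/r$ be a positive integer. For each $w_0\in\{0,r,\dots,1-r\}^{d-1}$ choose $(a_0,w_0)\in\Lambda$, and put
$$\Lambda'=\bigcup_{w_0}\big((a_0,w_0)+r\Gamma_\rho\big).$$
This set is full and lies within distance $Cr$ of $\Lambda$. The set $E(\Lambda')$ consists of $r^{-(d-1)}$ images of $E(\Gamma_\rho)$ under the uniformly Lipschitz maps $(t,y)\mapsto(t,a_0+tw_0+ry)$. For sufficiently small $\rho$ it is therefore covered by $\rho^{\eta/2-d}$ balls of radius $\rho$.

Iterate this step to obtain sets $\Lambda_i$ and scales $\rho_i\downarrow0$, using $r_{i+1}\le2^{-i}\rho_i$. The set $\Lambda_\infty=\bigcap_i\operatorname{cl}\bigcup_{j\ge i}\Lambda_j$ is full and lies within $C\rho_i$ of $\Lambda_i$ for every $i$. Finitely many rotated copies of $E(\Lambda_\infty)$ contain a unit segment in every direction. Their union is compact and has lower Minkowski dimension at most $d-\eta/2$. ∎

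### C.1 Proof of Theorem 7

**Upper bound.** Apply Lemma 14 with $Y=\mathcal X$, and then Proposition 12, in which $F=\varnothing$. The resulting trap is contained in the union $K$ of the facets of $\mathcal X$, the sheets, and the polytopes $P_i\cap\mathcal X$. These are at most $C2^{k(d^2-1)}$ polytopes, each defined by boundedly many inequalities, and $|K|\le Ck^{-(d-1)}$.

Take $k=\lfloor d^{-2}\log_2n\rfloor$, and let $f=\operatorname{dist}(\cdot,K)-r$ with $r>0$ small. For large $n$, the region $\Omega_f$ is a union of at most $n$ convex sets and has volume at most $C(\log n)^{-(d-1)}$. This is less than $\min_x|\mathcal X\cap B(x,\delta)|$, so every user has recourse and Lemma 4 applies.

**Lower bounds.** We pass from Nikodym to Kakeya configurations by a projective map, as in Tao (1999). Let $f$ be a counterexample with $n$ convex pieces. We may assume $|\Omega_f|\le|\mathcal X|/2$.

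Let $Y_j$ be the set of $p\in\mathcal X$ at which some needle in $\Omega_f$ with $|u_j|>1/(2\sqrt d)$ aims. These sets are relatively open, and by Lemma 2(b) they cover the accepted region. So one of them, say $Y_d$, has volume at least $|\mathcal X|/(2d)$. By Fubini's theorem, we can move the origin to a point of $\mathcal X$ such that
$$Y'=\{p'\in\mathbb R^{d-1}\mid(p',0)\in Y_d\}$$
has $(d-1)$-dimensional measure at least $c$.

For each $p'\in Y'$, take such a needle aiming at $(p',0)$ and keep the half farthest from that point. This half lies in $\{|z_d|\ge\delta/(4\sqrt d)\}$. The map
$$\Psi(z',z_d)=(z'/z_d,\ 1/z_d)$$
is a smooth involution of $\{z_d\ne0\}$. So it is bi-Lipschitz on a fixed neighborhood of these half needles, with constants depending only on $\mathcal X$ and $\delta$. It sends $(p'+tw,t)$ to $(w+p'/t,\,1/t)$. The image of each half needle is therefore a segment of length at least $c$ with direction $(p',1)$.

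Dilate the union of these images by a constant. We obtain a set $E$ that contains unit segments in a set of directions of measure at least $c$. By (1), for small $\rho$,
$$|N_\rho(E)|\le C|N_\rho(\Omega_f)|\le C\big(|\Omega_f|+n\rho\big).\tag{4}$$
Take $\rho=n^{-2}$. For $d=2$, inequalities (2) and (4) give $|\Omega_f|\ge c/\log n-1/n$, which proves part 2.

For general $d$, take $C\log(1/\rho)$ independent random rotations of $E$. By a union bound, with positive probability their sets of directions cover a $\rho$-net of the sphere. The $2\rho$-neighborhood of their union then contains a unit segment in every direction. Hence
$$\kappa_d(n^{-2})\le C\log n\,\big(|\Omega_f|+1/n\big),$$
and part 3 follows from Lemma 15.

**ReLU networks.** Each hidden layer divides a linear region into at most $(n+1)^d$ convex parts. So $\Omega_f$ is a union of at most $(n+1)^{dL}$ convex sets, and the lower bounds carry over.

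For the upper bound, write the polytopes of $K$ as $\{x\mid g_{ij}(x)\le0\text{ for all }j\}$ with $g_{ij}$ affine, and take
$$f=\tfrac12-\sum_i\Big(1-M\sum_j(g_{ij})_+\Big)_+.$$
This network has two hidden layers and at most $C2^{k(d^2-1)}\le n$ units. Further layers can pass on its output unchanged. It rejects $K$, and $|\Omega_f|\to|K|$ as $M\to\infty$. ∎

### C.2 Proof of Theorem 8

By scaling we may assume $\delta=1$.

**Upper bound.** Put $\rho=n^{-1/d}$. Choose a set $E$ that contains a unit segment in every direction and has $|N_\rho(E)|<2\kappa_d(\rho)$.

By subdividing the facets of $[-1,1]^d$, we cover $\mathbb R^d$ with at most $C\rho^{-(d-1)}$ cones $W_i$ with apex $0$. Each is defined by $2(d-1)$ inequalities $\nu\cdot z\ge0$ with $\|\nu\|=1$, and any two unit vectors in the same cone are less than $\rho$ apart. Choose a segment $[x_i,x_i+u_i]\subseteq E$ with unit direction $u_i\in W_i$. Then
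$$K_i:=x_i+\big(W_i\cap B(0,1)\big)\subseteq N_\rho(E).$$

For each $i$ and each defining normal $\nu$ of $W_i$, we move a $(d-1)$-dimensional disc of radius $1$ from center $0$ to center $x_i$, starting and ending with normal $\nu$. The motion is the join that Pál suggested for the planar needle problem (see Besicovitch, 1928), applied to a disc. Put $h=\nu\cdot x_i$, choose a unit vector $e\perp\nu$, and let $b$ be large.

1. Slide the disc within its hyperplane from $0$ to $-be$.
2. Turn its normal along the shortest arc to $(b\nu-he)/\sqrt{b^2+h^2}$.
3. Slide it within its new hyperplane to $h\nu$.
4. Turn its normal back to $\nu$.
5. Slide it within its hyperplane to $x_i$.

Each slide sweeps out a compact convex set of volume zero. Each turn stays in a translate of $\{z\in B(0,1)\mid|\nu\cdot z|\le|h|/b\}$. Let $K$ be the union of all these convex sets and all $K_i$. For large $n$ it consists of at most $C\rho^{-(d-1)}\le n$ compact convex sets. For large $b$ it has volume less than $2\kappa_d(\rho)$.

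We claim that $K$ is a trap. Suppose $V$ escapes it, and choose $i$ with $V(0)\in W_i$. Every moving disc lies in $K$, so the value of $V$ at its center is never orthogonal to its normal. By continuity, $\nu\cdot V(0)$ and $\nu\cdot V(x_i)$ have the same non-zero sign for every defining normal $\nu$ of $W_i$. Thus $V(x_i)\in W_i$, so $[x_i,x_i+V(x_i)]\subseteq K_i$, a contradiction.

Let $f=\operatorname{dist}(\cdot,K)-r$, with $r$ so small that $|\Omega_f|<2\kappa_d(\rho)$. By (3), this is less than $|B(0,1)|$ for large $n$. So every user has recourse, and $f$ is a counterexample by Lemma 4.

**Lower bound.** Let $f$ be a counterexample with $\Omega_f=P_1\cup\dots\cup P_n$ and all $P_i$ convex. Put $v=|\Omega_f|$. We may assume $v\le1$. By Lemma 2(a), $\Omega_f$ contains a unit segment in every direction. The pieces may be arbitrarily long, so we must shorten them before applying (1).

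For $0<\theta\le1$, call $P_i$ *thin* if it lies in a slab of width $\theta/(2n)$, and let $\nu_i$ be a unit normal of that slab. Call the other pieces *thick*. By John's ellipsoid theorem, a thick piece contains a ball of radius $c\theta/n$. Its volume is at most $1$, so its diameter is at most $D=C(n/\theta)^{d-1}$.

Call a direction $u$ *exceptional* if $|u\cdot\nu_i|<\theta$ for some thin piece. The exceptional directions have measure at most $Cn\theta$. A unit segment in any other direction meets the thin pieces in total length at most $1/2$. If it lies in $\Omega_f$, it must therefore meet a thick piece.

First take $\theta=c/n$, with $c$ so small that some direction is not exceptional. Then a thick piece exists, which shows that $v\ge cn^{-2d}$.

Now take $\theta=v/n$. By the previous bound, $D$ is at most a fixed power of $n$. All unit segments in $\Omega_f$ with non-exceptional directions lie in at most $n$ balls $B_j$ of radius $D+1$. Hence
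$$E=\bigcup_{i,j}(P_i\cap B_j)\ \cup\bigcup_{P_i\text{ thin}}\{z\in B(0,1)\mid|z\cdot\nu_i|\le\theta\}$$
contains a unit segment in every direction. Its volume is at most $v+Cn\theta\le Cv$. By (1),
$$\kappa_d(\rho)\le|N_\rho(E)|\le Cv+Cn^2D^{d-1}\rho.$$
For $\rho=n^{-A}$, with $A$ sufficiently large in terms of $d$, the last term is at most $Cn^{-2d}\le Cv$. ∎

*Proof of Corollary 9.* By (2) and (3), $\kappa_2(\rho)$ has order $1/\log(1/\rho)$, so the first claim follows from Theorem 8. Since $\kappa_d$ is monotone, Theorem 8 also shows that $m_{\mathbb R^d}(n)=n^{-o(1)}$ is equivalent to $\kappa_d(\rho)=\rho^{o(1)}$. Now apply Lemma 15. ∎

## Appendix D. Proof of Theorem 11

For a model $g$, write
$$h_g(p,x)=\max\{g(y)\mid y\in[x,p],\ \|y-x\|\le\delta\}.$$
The maximum is over a segment whose endpoints depend continuously on $(p,x)$. So $h_g$ is continuous, and the extrema in the definition of $\tau^*$ are attained.

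*Part 1.* Let $S$ be a web. The set of $p$ with $\min_xh_f(p,x)>0$ is non-empty and relatively open, so it contains a point $p\notin S$. Since $p$ is an interior point and lies on no sheet, every line through $p$ meets $S$ in finitely many points.

For every $x$, the segment in the definition of $h_f(p,x)$ therefore contains a point $y\notin S$ with $f(y)>0$. For $x=p$ this point is $p$ itself. It follows that the relatively open sets $\{x\mid h_{f_{S,r}}(p,x)>0\}$ cover $\mathcal X$. They increase as $r\downarrow0$, so by compactness they equal $\mathcal X$ for all small $r$. For such $r$, the model $f_{S,r}$ accepts $p$ and rejects no needle that aims at $p$. By Lemma 2(b), $\varphi(x)=p-x$ is recourse sensitive for it.

*Part 2.* Let $p$ be accepted. Some $x$ satisfies $h_f(p,x)<0$, and by continuity we may take $x\in\operatorname{int}\mathcal X$. Since $f(p)\ge0$, we have $\|p-x\|>\delta$, and the needle from $x$ towards $p$ lies in $\Omega_f$. This needle is compact and $\Omega_f$ is relatively open. So there is a narrow cone $W$ with apex $x$ such that
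$$p\in\operatorname{int}W\qquad\text{and}\qquad W\cap B(x,\delta)\cap\mathcal X\subseteq\Omega_f.$$

The accepted region is compact, so the interiors of finitely many such cones cover it. For these cones, the set $F$ of Proposition 12 lies in $\Omega_f$. The proposition gives a web $S$ such that $\Omega_f\cup S$ contains a trap. Every model $f_{S,r}$ rejects this trap.

Finally, consider the relatively open sets
$$\{x\in\mathcal X\mid f_{S,r}(y)>0\text{ for some }y\in\mathcal X\text{ with }\|y-x\|<\delta\}.$$
They increase as $r\downarrow0$. They cover $\mathcal X$ by the hypothesis of the theorem, because $S$ is closed and nowhere dense. By compactness, every user has recourse under $f_{S,r}$ for all small $r$. Lemma 4 then shows that $f_{S,r}$ is a counterexample. ∎
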